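# A sharp limit for stable algorithms that identify subcohorts in Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Worah (2025) proposed an algorithm that uses a sparse linear test to find a large, predominantly homogeneous subcohort, with a stated approximation factor of 0.82 for small subcohorts. We determine which factors are possible on pure Gaussian noise, with $n$ patients, $d=n^a$ genes ($a>1$), and tests on $k$ genes, where $k\log(d/k)\sim\beta n$.

We find the exact limiting sensitivity–specificity region of these tests. We also find the exact region that *stable* algorithms reach when the nonzero weights lie within a factor $R$ of each other. Stable algorithms include normalized polynomials of degree $n^{o(1)}$, and a linear-time algorithm matches our lower bound. For fixed $\beta$, the gap between the regions closes as $R\to\infty$. For fixed $R$ and a fixed specificity above the prevalence, the best stable approximation factor is asymptotic to an explicit constant times $R^2\log\log(1/\beta)/\log(1/\beta)$ as $\beta\to0$. In particular, it tends to zero.

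## 1 Introduction

A sparse linear test adds up a few weighted gene expressions and accepts the patients whose score passes a threshold. One wants many cases among the accepted patients (sensitivity), a high proportion of cases among them (specificity), and few genes (sparsity). Worah [1] studies this trade-off through a semidefinite relaxation. That paper states that its rounding achieves 0.82 of the optimal sensitivity when the optimal subcohort is small.

We ask how far a guarantee of this kind can go on the simplest random input, where expressions are independent Gaussians unrelated to disease status. Such data already contain homogeneous subcohorts of linear size, and any general approximation guarantee must apply to them.

We compute the optimum (Theorem 3.1), give an algorithm (Theorem 3.2), and prove that no stable algorithm does better (Theorem 3.3). The answer depends on how unequal the weights may be. With widely spread weights, the factor approaches 1. With a fixed spread, no constant factor survives for small subcohorts (Theorem 4.1).

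### 1.1 Related literature

Finding a halfspace that agrees with given labels is hard in the worst case [2, 3]. Under cryptographic assumptions it is also hard for Gaussian features with specially constructed labels [4]. Those results do not address independent labels.

For independent labels, Fan, Shao and Zhou [5] study maximal spurious correlations. Bickel, Kur and Nadler [6] show that sufficiently sparse projections of Gaussian data all look Gaussian. We work at the sparsity where this ceases to hold.

The closest algorithmic work is by Montanari and Zhou [7], who use stochastic control to describe efficiently findable dense projections. Huang, Sellke and Sun have announced a control characterization for Lipschitz algorithms in the dense setting. Greedy selection with decreasing weights comes from sparse regression codes [8].

Our lower bound belongs to the overlap gap method [9, 10]. Huang and Sellke's branching version [11] gives exact thresholds for algorithms with concentrated overlaps. Their later work [12] uses positive correlation along a path of instances to force the success probability of low-degree algorithms to zero. We borrow both ideas. We combine them with a closure argument in the style of Shelah and Spencer [13] and with a fixed-point theorem. This gives an exact threshold without assuming overlap concentration. We are not aware of earlier algorithmic thresholds for sparse subcohort tests.

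## 2 Overview of our results

*Motivation:* Interpretable scores often have weights of comparable size. A gene signature, for example, has weights $\pm1$. The experiments in [1] count a gene as used only when its weight is within a factor 10 of the largest. We therefore keep the weight range $R$ as a parameter.

*Contribution:* Choosing $k$ genes out of $d$ supplies $\beta$ nats of freedom per patient. As genes are added, each patient's score moves like a Brownian motion, and this freedom pays for a drift.

- An optimal test can spend the budget at any time, even when all its weights are equal.
- A stable algorithm must spend it evenly over the genes. The weight range then limits how much it can spend per unit of score variance.
- A small subcohort is decided during a short final part of the motion. Stable algorithms with bounded weight range therefore waste almost all of the budget.

Our formulation differs from [1] in two ways. We count genes directly, where [1] uses an $\ell_1$ surrogate. Our subcohort is also exactly the set that the test accepts, whereas [1] rounds a separate membership vector and analyzes separation in expectation.

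*Organization:* Section 3 states the general results and Section 4 applies them to small subcohorts. Proofs are in the appendix (Sections 6–10).

## 3 Underlying theoretical problem

Fix $a>1$, $\beta>0$ and a rational $p\in(0,1)$. There are $n$ patients, divided into a set $U$ of $pn$ cases and a set $V$ of controls. Put $d=\lfloor n^a\rfloor$ and
$$k\sim\frac{\beta n}{(a-1)\log n},\qquad\text{so that}\qquad k\log(d/k)\sim\beta n .$$
The data matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, and its columns $X_g$ are the genes. "With high probability" refers to $n\to\infty$ with all other parameters fixed.

A *test* is a pair $(h,\theta)$ in which $h\in\mathbb R^d$ has exactly $k$ nonzero entries. It is an *$R$-test* if their magnitudes lie in $[1,R]$. Its subcohort is $S=\{i:(Xh)_i\ge\theta\}$, and its *profile* is
$$(x,y)=\big(|S\cap U|/n,\ |S\cap V|/n\big).$$
As in [1], the sensitivity is $x$ and the specificity is $x/(x+y)$. Distances between profiles are in the maximum norm.

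Let $\mathrm{kl}$ denote binary relative entropy. With $z=x+y$, the mutual information between status and membership is
$$I(x,y)=z\,\mathrm{kl}\Big(\frac xz\Big\|p\Big)+(1-z)\,\mathrm{kl}\Big(\frac{p-x}{1-z}\Big\|p\Big).\tag{1}$$
Define $\mathsf{OPT}(\beta)=\{(x,y)\in[0,p]\times[0,1-p]: I(x,y)\le\beta\}$.

**Theorem 3.1 (Optimum).** *Fix $\varepsilon>0$. With high probability, the profile of every test is within $\varepsilon$ of $\mathsf{OPT}(\beta)$, and every point of $\mathsf{OPT}(\beta)$ is within $\varepsilon$ of the profile of a 1-test.*

Next we define the algorithmic region. Take a label $c\in\{U,V\}$ with $\mathbb P(c=U)=p$, a uniform random seed $\xi$, and a Brownian motion $B$, all independent. A *drift* $u$ is a predictable process in the filtration they generate, with $c$ and $\xi$ known at time 0. Write
$$Y_\tau=B_\tau+\int_0^\tau u_s\,ds .$$
The drift is *$(\beta,R)$-admissible* if some measurable $e:[0,1]\to(0,\infty)$ satisfies
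$$\tfrac12\mathbb E u_\tau^2\le e(\tau)\ \text{ for all }\tau,\qquad \int_0^1e=\beta,\qquad \sup e\le R^2\inf e .\tag{2}$$
Let $\mathsf{ALG}_R(\beta)$ be the closure of the set of pairs
$$\big(\mathbb P(c=U,\,Y_1\ge t),\ \mathbb P(c=V,\,Y_1\ge t)\big),$$
taken over admissible drifts and $t\in\mathbb R$.

Let $X^\delta$ be obtained from $X$ by redrawing each column independently with probability $\delta$. An algorithm $F$ with output in $\mathbb R^d$ is *stable* if, for some $\delta=\delta_n\to0$ with $1/\delta=n^{o(1)}$,
$$\|F(X)-F(X^\delta)\|^2/k\to0\quad\text{in probability}.$$
A randomized algorithm uses the same seed in both runs. Running time is unrestricted.

**Remark.** For a polynomial $F$, the Efron–Stein decomposition gives
$$\mathbb E\|F(X)-F(X^\delta)\|^2\le2\delta\deg(F)\,\mathbb E\|F(X)\|^2 .$$
So polynomials of degree $n^{o(1)}$ with $\mathbb E\|F\|^2\le n^{o(1)}k$ are stable. They remain stable after any fixed coordinatewise Lipschitz map.

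> **Algorithm 1 (Select genes in stages)**
>
> **Parameters:** positive $e_1,\dots,e_N$ with mean $\beta$ and maximum $e_*$; functions $u_j(c,\xi,G_1,\dots,G_{j-1})$; a number $t$.
>
> 1. Give each patient an independent seed. Form $N$ disjoint batches of $\lfloor d/N\rfloor$ genes, and put $k_j=ke_j/(N\beta)$.
> 2. For $j=1,\dots,N$:
>    - Evaluate $u_j$ on each patient's label, seed and entries of $\hat G_1,\dots,\hat G_{j-1}$. Call the resulting vector $\mathbf u_j$, and put $v_j=\mathbf u_j/\|\mathbf u_j\|$.
>    - Select the genes of batch $j$ with $\langle X_g,v_j\rangle\ge t_j$, where $t_j$ makes the expected number selected equal to $k_j$. Give them weight $\sqrt{e_*/e_j}$.
>    - Put $\hat G_j=k_j^{-1/2}\sum_{g\text{ selected}}X_g-\mathbf u_j/\sqrt N$.
> 3. Delete genes, or add genes of weight 1, until there are exactly $k$. Return these weights and $\theta=t\sqrt{ke_*/\beta}$.

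**Theorem 3.2 (Algorithm).** *Fix $R\ge1$, $\varepsilon>0$ and a point of $\mathsf{ALG}_R(\beta)$. With suitable parameters, Algorithm 1 is stable, uses $O(nd)$ arithmetic operations, and with high probability returns an $R$-test whose profile is within $\varepsilon$ of that point. Moreover, $\bigcup_R\mathsf{ALG}_R(\beta)$ is dense in $\mathsf{OPT}(\beta)$.*

Our main result is the converse.

**Theorem 3.3 (Lower bound).** *Fix $R\ge1$ and $\varepsilon>0$. There is $\sigma_0>0$ such that the following holds for every stable $F$. With high probability, every $R$-test $(h,\theta)$ with $\|h-F(X)\|^2\le\sigma_0k$ has its profile within $\varepsilon$ of $\mathsf{ALG}_R(\beta)$.*

## 4 Application: Small subcohorts

**Theorem 4.1 (Sensitivity at a given specificity).** *Fix $q\in(p,1)$, $R\ge1$ and $\varepsilon>0$. Write $L=\log(1/\beta)$ and*
$$\mu_{\rm opt}=\frac{q\,\beta}{\mathrm{kl}(q\|p)},\qquad \mu_{\rm alg}=\frac{2q(1-p)}{q-p}\,R^2\beta\,\frac{\log L}{L}.$$
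*For every sufficiently small fixed $\beta$, the following hold with high probability for tests of specificity at least $q$.*

1. *Some 1-test has sensitivity at least $(1-\varepsilon)\mu_{\rm opt}$, and no test exceeds $(1+\varepsilon)\mu_{\rm opt}$.*
2. *With a weight range that depends on $\beta$, Algorithm 1 reaches $(1-\varepsilon)\mu_{\rm opt}$.*
3. *Algorithm 1 reaches $(1-\varepsilon)\mu_{\rm alg}$ with an $R$-test. Any given stable algorithm fails to return an $R$-test exceeding $(1+\varepsilon)\mu_{\rm alg}$.*

*Interpretation:* For $R$-tests, the best stable approximation factor is
$$\frac{\mu_{\rm alg}}{\mu_{\rm opt}}=\frac{2(1-p)\,\mathrm{kl}(q\|p)}{q-p}\cdot R^2\cdot\frac{\log\log(1/\beta)}{\log(1/\beta)},$$
up to a factor $1+o(1)$ as $\beta\to0$. Membership in the subcohort is largely decided by the last $1/L$ of the score variance, which explains the denominator. The numerator arises because an algorithm can recruit cases on about $\log L$ different time scales.

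## 5 Conclusion and limitations

On Gaussian noise, stable algorithms can approach the optimal subcohort if the weights may be spread widely enough. With any fixed weight range, they achieve neither 0.82 nor any other constant factor for all small subcohorts.

The lower bound does not cover all polynomial-time algorithms. We do not claim that the algorithm of [1] is stable, or that its $\ell_1$ program produces $R$-tests. Our results are asymptotic, and the convergence in $\beta$ is slow. They assume independent genes and make no prediction about a particular clinical dataset.

## 6 Standard facts

**(F1)** With high probability, $\|Xw\|\le C_0\sqrt n\|w\|$ for all $w$ with at most $3k$ nonzero entries. Here $C_0$ depends only on $\beta$, and the bound also holds with up to $2d$ columns. It follows from Gaussian concentration of the operator norm and a union bound over $e^{O(n)}$ supports.

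**(F2)** (Föllmer; see [14].) The law of the path $Y$ has relative entropy at most $\frac12\mathbb E\int u^2$ with respect to Wiener measure. Conversely, suppose $\nu$ has a density with respect to $N(0,1)$ that is smooth, bounded above and away from zero, and has bounded derivatives. Then some bounded drift has $Y_1\sim\nu$ and $\frac12\mathbb E\int u^2=\mathrm{KL}(\nu\|N(0,1))$.

**(F3)** If $\mathrm{KL}(Q\|P)\le b$, then for events $E$ and functions $g\ge0$,
$$Q(E)\le\frac{b+\log2}{\log(1/P(E))},\qquad \Big|\sqrt{\mathbb E_Qg}-\sqrt{\mathbb E_Pg}\Big|\le\sqrt{b\sup g}.$$
The second bound follows from $\int(\sqrt{dQ}-\sqrt{dP})^2\le\mathrm{KL}(Q\|P)$. By the first, short intervals have small probability under $Y_1$, uniformly over admissible drifts.

**(F4)** (Talagrand [15].) If the increasing map $\Theta$ sends $G\sim N(0,1)$ to the law $\nu$, then $\mathbb E(\Theta(G)-G)^2\le2\,\mathrm{KL}(\nu\|N(0,1))$.

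**(F5)** (Poincaré–Miranda [16].) A continuous map $f:[0,T]^J\to\mathbb R^J$ has a zero if, for each $i$, $f_i\le0$ on the face $m_i=0$ and $f_i\ge0$ on the face $m_i=T$.

## 7 Proof of Theorem 3.1

*Upper bound.* By Sauer's lemma, tests define at most
$$\binom dk\Big(\frac{en}{k+1}\Big)^{k+1}=e^{\beta n+o(n)}$$
subcohorts. The rows are exchangeable, so we may choose $U$ uniformly at random after $X$. A fixed set then has profile $(x,y)$ with probability at most $(n+1)e^{-nI(x,y)}$. A union bound shows that all profiles satisfy $I\le\beta+o(1)$ with high probability. The first claim follows by continuity of $I$.

*Lower bound.* Since $I$ is convex and vanishes at the centre of the rectangle, interior points with $I<\beta$ are dense in $\mathsf{OPT}(\beta)$. By compactness it suffices to treat one such point $(x,y)$.

Choose $t$ with Gaussian tail $\bar\Phi(t)=z=x+y$. Let $f_U$ equal $x/(pz)$ on $[t,\infty)$ and $(p-x)/(p(1-z))$ elsewhere. Define $f_V$ in the same way from $y$ and $1-p$. These are densities with respect to $N(0,1)$, and their relative entropies average to $I=I(x,y)$.

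For a set $A$ of $k$ genes and $C\subseteq A$, put
$$\mathcal L_A=\prod_{i=1}^nf_{c_i}\big((X\mathbf 1_A)_i/\sqrt k\big),\qquad \mathcal L_C=\mathbb E[\mathcal L_A\mid X_g,\ g\in C],$$
where $c_i$ is the label of patient $i$. The function $\mathcal L_C$ does not depend on the choice of $A\supseteq C$.

Under $Q=\mathcal L_A\cdot\mathbb P$, the variable $\log\mathcal L_C$ is a sum of $n$ independent, uniformly bounded terms. Its mean is the relative entropy of the columns in $C$. The columns of $A$ are exchangeable under $Q$ and independent under $\mathbb P$, so the chain-rule increments of this entropy are nondecreasing. The mean is therefore at most $|C|nI/k$.

Let $E_A$ be the event that both of the following hold:

- the test $(\mathbf 1_A,t\sqrt k)$ has profile within $\varepsilon$ of $(x,y)$;
- $\log\mathcal L_C\le|C|nI/k+\varepsilon^2n$ for all $C\subseteq A$.

Hoeffding's inequality and $2^k=e^{o(n)}$ give $Q(E_A)\to1$. Hence $Z=\sum_A\mathcal L_A\mathbf 1_{E_A}$ has mean $(1-o(1))\binom dk$.

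If $C=A\cap A'$ has size $j$, then
$$\mathbb E[\mathcal L_A\mathbf 1_{E_A}\mathcal L_{A'}]=\mathbb E[\mathcal L_A\mathbf 1_{E_A}\mathcal L_C]\le e^{jnI/k+\varepsilon^2n}.$$
At most a fraction $\binom kj(k/d)^j$ of the sets $A'$ have this overlap, and $nI/k\le\log(d/k)$ for large $n$. Thus $\mathbb EZ^2\le\binom dk^22^ke^{\varepsilon^2n}$, and so $\mathbb P(Z>0)\ge e^{-\varepsilon^2n-o(n)}$.

We finish with Frieze's device [17]. Consider the least distance from $(x,y)$ to the profile of a test $(\mathbf 1_A,t\sqrt k)$. Changing one row changes it by at most $1/n$. By McDiarmid's inequality, it deviates from its mean by $\varepsilon$ with probability at most $2e^{-2\varepsilon^2n}$. Its mean is therefore at most $2\varepsilon$, and it is at most $3\varepsilon$ with high probability. ∎

## 8 Proof of Theorem 3.2

*Parameters.* Take an admissible drift and a threshold $t$ that approximate the given point. Divide $[0,1]$ into $N$ equal intervals, where $N$ is a large power of two. Let $G_j/\sqrt N$ be the Brownian increments, and let $e_j$ be the average of $e$ on interval $j$. Let $u_j$ be the conditional expectation of the average drift on that interval, given $(c,\xi,G_1,\dots,G_{j-1})$.

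These step drifts converge to $u$ in $L^2$ by martingale convergence, and $\frac12\mathbb Eu_j^2\le e_j$. Approximate each $u_j$ by a bounded Lipschitz function obeying the same inequality. Then add a multiple of a fresh random sign, included in the seed, to make $\frac12\mathbb Eu_j^2=e_j$. This last step changes the endpoint by at most $2\beta/N$ in mean square. By (F3), the variable
$$Y'=\sum_j\big(G_j/\sqrt N+u_j/N\big)$$
gives nearly the desired profile at threshold $t$. By (2), the weights of the algorithm lie in $[1,R]$.

*Profile.* We show by induction that $\|\hat G_j-\mathbf G_j\|=o(\sqrt n)$ in probability, where the $\mathbf G_j$ are independent standard Gaussian vectors.

The induction hypothesis and the law of large numbers give $\|\mathbf u_j\|^2\sim2ne_j$. Batch $j$ is independent of $v_j$, and $t_j^2\sim2\log(d/k)$. So $(1+o(1))k_j$ genes are selected, and their components along $v_j$ sum to $(1+o(1))k_jt_j$. Their orthogonal components are Gaussian and independent of the selection. The normalized sum is therefore
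$$\mathbf G_j+\sqrt{k_j}\,t_jv_j+o(\sqrt n)=\mathbf G_j+\mathbf u_j/\sqrt N+o(\sqrt n),$$
because $k_jt_j^2\sim2ne_j/N$. This completes the induction.

Step 3 changes $o(k)$ genes, which is harmless by (F1). Hence the empirical law of the labels and the scores $(Xh)_i/\sqrt{ke_*/\beta}$ converges to the law of $(c,Y')$. This law has no atoms, so the profile converges.

*Stability.* Take $\delta=e^{-\sqrt{\log n}}$. Call a quantity *negligible* if its product with every fixed power of $\log n$ tends to zero in probability.

Suppose the vectors $v_j$ in the two runs make a negligible angle $\phi$. By the bivariate normal formula, a column that was not redrawn is selected in exactly one run with probability at most
$$(\phi/\pi)e^{-t_j^2/2}=O(\phi\sqrt{\log n}\cdot k/d).$$
Redrawn columns account for $O(\delta k)$ selections in expectation. The two sets of selected columns thus differ by a negligible multiple of $k$. By (F1), the two vectors $\hat G_j$ differ by a negligible multiple of $\sqrt n$. The next angle is then negligible too, and induction gives stability.

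*Density.* Take an interior point with $I<\beta$, and smooth the densities $f_U,f_V$ of Section 7 slightly. By (F2), applied to each class, a bounded drift realizes them with total energy $I'<\beta$. The function $e(\tau)=\frac12\mathbb Eu_\tau^2+\beta-I'$ satisfies (2) for some finite $R$. ∎

## 9 Proof of Theorem 3.3

The plan is to split an output into many equal blocks, none of which uses more than its share of the budget. Lemma 9.1 shows that such a test has a profile near $\mathsf{ALG}_R(\beta)$. The rest of the proof finds the splitting on one member of a large family of correlated datasets.

### 9.1 From blocks to a drift

We use integers $N=J+1\ge2$ and $M$, and a number $\gamma\in(0,1/3)$. Partition $\mathbb R$ into $M$ intervals of Gaussian measure $1/M$, called *bins*. Fix a finite $\gamma$-net $\mathcal W$ of $[-R,-1]\cup[1,R]$. For an $R$-test, let $\tilde h$ be $h$ with its nonzero entries rounded to $\mathcal W$.

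A *block* is a vector whose nonzero entries lie in $\mathcal W$ and number between $(1-\gamma)k/N$ and $(1+\gamma)k/N$. Given blocks $w_0,\dots,w_j$, choose a uniformly random patient $i$ with label $c$. Put $\zeta_l=(Xw_l)_i/\|w_l\|$, and let $Z_l$ be its bin. The *cost* of $w_j$ after $w_0,\dots,w_{j-1}$ is
$$\log M-H(Z_j\mid c,Z_0,\dots,Z_{j-1}),$$
where $H$ is Shannon entropy. Write $\beta'=(1+3\gamma)\beta$.

**Lemma 9.1.** *One can choose $N,M,\gamma$, independently of $n$, so that the following holds. Suppose $X$ satisfies (F1), $(h,\theta)$ is an $R$-test, and $\tilde h=w_0+\dots+w_J$ for blocks with disjoint supports. If every block has cost at most $\beta'/N$ after its predecessors, then the profile of $(h,\theta)$ is within $\varepsilon$ of $\mathsf{ALG}_R(\beta)$.*

**Proof.** Given the patient, draw each $\zeta'_j$ independently as a standard normal conditioned to lie in bin $Z_j$. Consider the conditional law of $\zeta_j'$ given $(c,\zeta'_0,\dots,\zeta'_{j-1})$. Its expected relative entropy from $N(0,1)$ is exactly the cost of $w_j$.

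Apply (F4) to these conditional laws in turn. This realizes $\zeta'_j$ as a function of $c$ and independent standard normals $G_0,\dots,G_j$, with
$$\mathbb E(\zeta'_j-G_j)^2\le2\beta'/N.\tag{3}$$
Put $D_j=\mathbb E[\zeta'_j-G_j\mid c,G_0,\dots,G_{j-1}]$.

Choose $\nu_0,\dots,\nu_J$ summing to 1, with $\nu_j$ proportional to the mean squared nonzero entry of $w_j$. Their ratios are at most $R^2$, and $\|w_j\|^2/\|\tilde h\|^2=(1+O(\gamma))\nu_j$.

Divide $[0,1]$ into intervals of lengths $\nu_j$. On interval $j$, use the Brownian increment $\sqrt{\nu_j}G_j$ and the drift $\sqrt{\beta/\beta'}\,D_j/\sqrt{\nu_j}$. This drift is admissible, with $e=\beta/(N\nu_j)$ on interval $j$.

The variables $\zeta'_j-G_j-D_j$ are martingale differences. So (3) gives
$$\Big\|\sum_j\sqrt{\nu_j}\,\zeta'_j-Y_1\Big\|_{L^2}\le\sqrt{2\beta'/N}+O(\gamma\sqrt\beta).$$
Fix $N$ large.

By (3), the $\zeta_j'$ have bounded second moments. The bins meeting any bounded interval shrink as $M\to\infty$, so $\zeta_j-\zeta'_j\to0$ in probability, uniformly. Finally, by (F1), the normalized score $(Xh)_i/\|\tilde h\|$ is within $C_0\gamma$ in $L^2$ of $\sum_j\zeta_j\|w_j\|/\|\tilde h\|$.

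Taking $M$ large and $\gamma$ small therefore couples the normalized score to $Y_1$, with the same label and as closely in probability as we need. The bound (F3) on short intervals completes the proof. ∎

Fix these constants, and put $\sigma=\gamma/(8N)$ and $\sigma_0=\sigma/5$.

### 9.2 Closed sets of columns

Consider a *library* of at most $\Lambda d$ independent Gaussian columns, where $\Lambda=n^{o(1)}$. Blocks may now use any columns of the library.

A set $E$ of columns is *exceptional over* a disjoint set $P$ if some block with support $E$ has cost above $\beta'/N$ after some sequence of at most $J$ blocks supported in $P$.

An *extension* of $P$ adds disjoint sets of new columns one after another. Each added set is either a single *free* column, or exceptional over all the columns present before it. Let $f$ count the free columns, and let $m$ count the columns in exceptional sets.

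**Lemma 9.2.** *Let $\Gamma=3a/((a-1)\gamma)$. With probability $1-e^{-\Omega(n)}$, every extension of $\emptyset$ with at most $\Lambda k$ columns has $m\le\Gamma f$.*

**Proof.** Fix disjoint sets $P,E$ with $|P|\le\Lambda k$, and condition on the columns of $P$. For a fixed block on $E$, the patients' bins are independent and uniform. By the method of types, its cost after fixed predecessors exceeds $\beta'/N$ with probability at most $(n+1)^{2M^N}e^{-\beta'n/N}$.

The block and its predecessors can be chosen in at most $N(e\Lambda|\mathcal W|)^{Nk}=e^{o(n)}$ ways. So $E$ is exceptional over $P$ with conditional probability at most
$$\exp\big(-(1+3\gamma-o(1))\beta n/N\big).\tag{4}$$

Now consider an extension with $m>\Gamma f$ and $j\ge1$ exceptional sets. We may move its free columns to the front, since this preserves exceptionality. Each exceptional set can be chosen in at most $\exp((1+\gamma+o(1))\beta n/N)$ ways. Also $f<2jk/(N\Gamma)$. By the choice of $\Gamma$, the free columns can be chosen in at most $\exp(j\gamma\beta n/N)$ ways for large $n$.

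Apply (4) to the $j$ sets in order. The total probability is at most
$$\sum_{j\ge1}\exp\big(-j(\gamma-o(1))\beta n/N\big)=e^{-\Omega(n)}.\qquad∎$$

Fix a set $\mathcal O$ of at most $\Lambda k$ columns. Call $P\subseteq\mathcal O$ *$g$-closed* if every extension of $P$ inside $\mathcal O$ has $m\le gf$. No subset of $\mathcal O$ is exceptional over a closed set. On the event of Lemma 9.2, the empty set is $\Gamma$-closed for every choice of $\mathcal O$.

**Lemma 9.3.** *If $P$ is $g$-closed and $H\subseteq\mathcal O$, then some $(g+1)$-closed set $P'\supseteq P\cup H$ satisfies $|P'\setminus P|\le(g+1)^2|H|$.*

**Proof.** Take an extension of $P\cup H$ inside $\mathcal O$ that maximizes $m-(g+1)f$. The resulting set $P'$ is $(g+1)$-closed by maximality.

Prefixing the columns of $H\setminus P$ as free columns gives an extension of $P$. Hence
$$(g+1)f\le m\le g(f+|H|).$$
It follows that $f\le g|H|$ and $m\le g(g+1)|H|$, so $|H|+f+m\le(g+1)^2|H|$. ∎

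### 9.3 A family of datasets

Call $X$ *successful* if it satisfies (F1) and some $R$-test with $\|h-F(X)\|^2\le\sigma_0k$ has its profile farther than $\varepsilon$ from $\mathsf{ALG}_R(\beta)$. Choose one such test, the *witness*, as a function of $X$ and the seed. Suppose, for a contradiction, that success has probability at least $\pi_0>0$ for infinitely many $n$.

Let $T$ be a power of two with $\delta^{-1}\log d\le T<2\delta^{-1}\log d$. Put
$$D=(T+1)^J,\quad C=(\Gamma+J+1)^2,\quad K=\lceil4CJD^2/\sigma\rceil,\quad r=K^{J+1},\quad \Lambda=(rT+1)^J .$$
All of these are $n^{o(1)}$.

For each direction $i\in\{1,\dots,J\}$, give every gene an independent uniform *tag* in $[0,1]$. From this root vector of tags, run $r$ independent *branches* of $T$ steps. Each step redraws each tag with probability $\delta$. Almost surely, no tag value is drawn twice.

A grid point $\mathbf m\in\{0,\dots,T\}^J$ and a choice of branches $\mathbf b\in\{1,\dots,r\}^J$ give each gene $J$ tags. Assign an independent Gaussian column to every combination of a gene and $J$ tags that occurs. This defines datasets $X(\mathbf m,\mathbf b)$, drawn from a library of at most $\Lambda d$ columns.

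Neighbouring datasets are distributed as $(X,X^\delta)$. If $m_i=0$, the dataset does not depend on $b_i$. We run $F$ on all datasets with one seed. For a successful dataset, let $A(\mathbf m,\mathbf b)$ be the set of $k$ library columns used by its witness.

Call a unit cube of the grid *good* for $\mathbf b$ if all its corners are successful and any two of their sets $A$ have symmetric difference at most $\sigma k$.

**Lemma 9.4.** *With probability at least $\exp(-n^{o(1)})$, every unit cube is good for every $\mathbf b$.*

**Proof.** Condition on the seed, and on all tags and columns in a slice where $m_i$ is constant. The tag chain is reversible, and any column occurring on both sides of the slice occurs in it. The two sides are therefore conditionally independent, and identically distributed after reflection.

A $\delta$-step is the composition of two identical smaller steps. Reflecting through the midpoint in each direction and applying Cauchy–Schwarz shows that all corners of a unit cube succeed with probability at least $\pi_0^{2^J}$.

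By stability, outside an event of probability $o(1)$, any two witnesses on the cube satisfy $\|h-h'\|^2\le(4\sigma_0+o(1))k$. Nonzero weights have magnitude at least 1, so this bounds the difference of their supports. The expected number of genes that are used at one corner and redrawn at a given other corner is at most $J\delta k=o(k)$. Hence a cube is good with probability at least $\pi_1=\pi_0^{2^J}/2$.

Doubling a side of a box at worst squares the probability that all its cubes are good, again by Cauchy–Schwarz. This gives $\pi_1^{T^J}$ for one $\mathbf b$.

The $r$ branches in direction $i$ are conditionally independent and identically distributed given the slice $m_i=0$. Jensen's inequality, applied in each direction, gives $\pi_1^{(rT)^J}=\exp(-n^{o(1)})$. ∎

A root tag survives a whole branch with probability at most $1/d$. So the probability that some branch retains more than $\sigma k$ root tags is at most $Jr/\lceil\sigma k\rceil!=e^{-\Omega(n)}$. Lemma 9.2 applies conditionally on the tags.

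We may therefore fix an outcome in which all cubes are good, no branch retains more than $\sigma k$ root tags, and the event of Lemma 9.2 holds. Let $\mathcal O$ be the union of all sets $A(\mathbf m,\mathbf b)$, so that $|\mathcal O|\le\Lambda k$.

### 9.4 Finding the blocks

From now on, the only randomness is a uniform choice of $\mathbf b$. For $0\le i\le J$, put $\eta_i=K^{i-J}$. Let $H_i$ be the set of columns $g$ such that
$$\mathbb P\big(g\in A(\mathbf m,\mathbf b)\mid b_1,\dots,b_i\big)\ge\eta_i\quad\text{for some }\mathbf m .$$
Then $|H_i|\le Dk/\eta_i$, and $H_J=\bigcup_{\mathbf m}A(\mathbf m,\mathbf b)$.

Start from $P_{-1}=\emptyset$. Lemma 9.3 gives closed sets $P_i\supseteq P_{i-1}\cup H_i$, each depending only on $b_1,\dots,b_i$, with $|P_i\setminus P_{i-1}|\le CDk/\eta_i$. Define
$$\psi_i(\mathbf m)=\frac{|A(\mathbf m,\mathbf b)\cap(P_i\setminus P_{i-1})|}{k},\qquad\text{so that}\qquad\sum_{i=0}^J\psi_i(\mathbf m)=1 .$$
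We estimate these numbers on the faces of the grid, for $1\le i\le J$.

- **The face $m_i=0$.** Here $A(\mathbf m,\mathbf b)$ does not depend on $b_i$. Given $b_1,\dots,b_i$, each column outside $H_{i-1}$ therefore belongs to it with probability below $\eta_{i-1}$. Hence $\mathbb E\psi_i(\mathbf m)\le CD\eta_{i-1}/\eta_i=CD/K$.
- **The face $m_i=T$.** All but $\sigma k$ columns of the dataset carry a tag drawn on branch $b_i$. A given column of the fixed set $P_0$ does so for at most one value of $b_i$. Hence $\mathbb E(\psi_0(\mathbf m)-\sigma)_+\le|P_0|/(rk)\le CD/K$.

There are at most $2JD$ such expectations, and their sum is at most $\sigma/2$. So we can fix $\mathbf b$ such that, for every $i$, we have $\psi_i\le\sigma$ on the face $m_i=0$ and $\psi_0\le2\sigma$ on the face $m_i=T$.

Extend the $\psi_i$ multilinearly to each unit cube. By (F5), the functions
$$\psi_i-\psi_0+2\sigma(2m_i/T-1),\qquad 1\le i\le J,$$
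have a common zero. Each $\psi_i$ varies by at most $\sigma$ on a good cube. At any corner $\mathbf m$ of a cube containing the zero, we thus have $|\psi_i-\psi_0|\le4\sigma$ for all $i$. Consequently $|\psi_i-1/N|\le8\sigma=\gamma/N$ for $0\le i\le J$.

Let $h$ be the weight vector of the witness at this corner, and let $w_i$ be the restriction of $\tilde h$ to $P_i\setminus P_{i-1}$. Each $w_i$ is a block. Its predecessors are supported in the closed set $P_{i-1}$, and its own support avoids that set. Its cost is therefore at most $\beta'/N$.

By Lemma 9.1, the profile of the witness is within $\varepsilon$ of $\mathsf{ALG}_R(\beta)$. This contradicts the definition of a witness. ∎

## 10 Proof of Theorem 4.1

We first prove a Chernoff bound for Brownian motion with drift.

**Lemma 10.1.** *Let $s,z>0$ and $\kappa=z/s$. Every square-integrable drift satisfies*
$$\mathbb P(Y_s\ge z)\le e^{2-z^2/(2s)}+\int_0^s\frac{\frac12\mathbb Eu_\tau^2}{1+\kappa^2(s-\tau)/4}\,d\tau .$$

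**Proof.** Put $\lambda=(1+\kappa^2(s-\tau)/4)^{-1}$, so that $\lambda'=\kappa^2\lambda^2/4$. Define
$$H=e^{2+\kappa(y-z)+\kappa^2(s-\tau)/2},\quad \ell=\log(1+H/\lambda),\quad\rho=1-e^{-\ell},\quad w=\lambda\ell .$$
Direct differentiation gives
$$w_y=\lambda\kappa\rho,\qquad w_\tau+\tfrac12w_{yy}=\tfrac14\kappa^2\lambda^2(\ell-\rho)-\tfrac12\lambda\kappa^2\rho^2 .$$
Let $\Psi=w-w^2/4$ where $w\le2$, and $\Psi=1$ elsewhere. Where $w<2$,
$$\Psi_\tau+\frac12\Psi_{yy}+\frac{\Psi_y^2}{2\lambda}=\frac{\kappa^2\lambda^2}{4}\Big[\Big(1-\frac w2\Big)\big(\ell(1-\rho^2)-\rho\big)-\rho^2\Big]\le0,$$
because $\ell(1-\rho)\le\rho$. Where $w>2$, the left side is zero.

Itô's formula applies, since $\Psi$ has a Lipschitz derivative as a function of $w$. Together with $u\Psi_y\le\lambda u^2/2+\Psi_y^2/(2\lambda)$, it gives
$$\mathbb E\Psi(s,Y_s)\le\Psi(0,0)+\tfrac12\int_0^s\lambda\,\mathbb Eu_\tau^2\,d\tau .$$
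Finally, $\Psi\ge0$ everywhere, $\Psi(s,y)=1$ for $y\ge z$, and $\Psi(0,0)\le H(0,0)=e^{2-z^2/(2s)}$. ∎

The next lemma replaces the Chernoff term by the true Gaussian tail.

**Lemma 10.2.** *Let $b\to0$, $L_b=\log(1/b)$ and $\Delta=b\log L_b/L_b$. Uniformly over $t$, and over drifts with $\frac12\mathbb Eu_\tau^2\le b$ for all $\tau$,*
$$(1-o(1))\bar\Phi(t)-o(\Delta)\le\mathbb P(Y_1\ge t)\le(1+o(1))\bar\Phi(t)+(2+o(1))\Delta .$$

**Proof.** Write $\mu_0=\bar\Phi(t)$. If $\mu_0\ge bL_b$, both bounds follow from (F2) and (F3). If $\mu_0<b/L_b$, the lower bound is trivial, and the upper bound follows by monotonicity from the case $\mu_0=b/L_b$. So we may assume $t^2\sim2L_b$.

Put $s_1=(\log L_b)^2/t^2$ and $s_2=\sqrt{\log L_b}/t^2$. Define the events
$$E_i=\{Y_{1-s_i}\ge t(1-s_i/4)\}\quad(i=1,2),\qquad E_3=\{Y_1\ge t\}\setminus(E_1\cup E_2).$$
We will use $e^{-t^2/2}=O(t\mu_0)$, and the inequalities
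$$\frac{(1-s/4)^2}{1-s}\ge1+\frac s2,\qquad \bar\Phi(t')\le e^{-(t'^2-t^2)/2}\,\bar\Phi(t)\quad(t'\ge t\ge0).\tag{5}$$

*The event $E_1$.* Apply Lemma 10.1 up to time $1-s_1$. Its slope $\kappa$ is at least $t$, so
$$\mathbb P(E_1)\le e^{2-t^2/2-t^2s_1/4}+\frac{4b}{t^2}\log(1+t^2/4)=o(\mu_0)+(2+o(1))\Delta .$$

*The event $E_2\setminus E_1$.* Condition on the past at time $1-s_1$. Apply Lemma 10.1 with $s=s_1-s_2$ and $z=t(1-s_2/4)-Y_{1-s_1}$. Outside $E_1$ the slope is at least $t/4$. Hence
$$\mathbb P(E_2\setminus E_1)\le e^2\,\mathbb Eg+\frac{64b}{t^2}\log(1+t^2s_1/64),\qquad g=e^{-z^2/(2s)}\mathbf 1_{E_1^c}.$$
The last term is $o(\Delta)$.

Under Wiener measure, a Gaussian integral and (5) bound the mean of $g$ by $\sqrt{s_1}\,e^{-t^2/2-t^2s_2/4}=o(\mu_0)$. Also $\sup g\le e^{-t^2s/32}=o(1/L_b)$. So (F3) gives $\mathbb Eg=o(\mu_0+\Delta)$.

*The event $E_3$.* By (5), its Wiener measure is $(1-o(1))\mu_0$. Its conditional Wiener probability at time $1-s_i$ is at most $e^{-t^2s_i/32}$.

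Switch the drift on in three steps: up to time $1-s_1$, then up to $1-s_2$, then up to 1. By (F2), applied conditionally, the successive path laws have relative entropies at most $b$, $bs_1$ and $bs_2$. Apply (F3) to the conditional probability at the end of each step. The square root of the probability of $E_3$ changes in total by at most
$$\sqrt{be^{-t^2s_1/32}}+\sqrt{bs_1e^{-t^2s_2/32}}+\sqrt{bs_2}=o(\sqrt\Delta).$$
Thus $\mathbb P(E_3)=\mu_0+o(\mu_0+\Delta)$.

The lemma follows because $E_3\subseteq\{Y_1\ge t\}\subseteq E_1\cup E_2\cup E_3$. ∎

**Parts 1 and 2.** By (1), a profile of specificity $q'\ge q$ has
$$x\le\frac{q'I}{\mathrm{kl}(q'\|p)}\le\frac{qI}{\mathrm{kl}(q\|p)} .$$
Section 7 shows that $I\le\beta+o(1)$ for all tests, which gives the upper bound.

Conversely, (1) equals $z\,\mathrm{kl}(q'\|p)+O(z^2)$. Take $q'$ slightly above $q$. For small $\beta$, this gives a point of $\mathsf{OPT}(\beta)$ with specificity above $q$ and sensitivity above $(1-\varepsilon)\mu_{\rm opt}$. Now apply Theorems 3.1 and 3.2.

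**Part 3, upper bound.** An admissible drift has $\frac12\mathbb Eu_\tau^2\le R^2\beta$. Apply Lemma 10.2 to the cases with $b=R^2\beta/p$, and to the controls with $b=R^2\beta/(1-p)$. Eliminating $\bar\Phi(t)$ shows that every $(x,y)\in\mathsf{ALG}_R(\beta)$ satisfies
$$x\le(1+o(1))\frac{p}{1-p}\,y+(2+o(1))R^2\beta\frac{\log L}{L}\qquad(\beta\to0).$$
By Theorem 3.3 with accuracy $\beta^2$, the same inequality holds with high probability for an $R$-test returned by a stable algorithm. Specificity at least $q$ means $y\le x(1-q)/q$. Substituting gives $x\le(1+o(1))\mu_{\rm alg}$.

**Part 3, construction.** Fix a small $\eta>0$. Put $s_-=(\log L)^2/L$ and $s_+=1/\log L$, and let $\ell=\log(s_+/s_-)\sim\log L$.

Let $e$ equal $\beta_1$ on $[1-s_+,1]$ and $\beta_1/R^2$ earlier, where $\beta_1\sim R^2\beta$ is chosen so that $\int e=\beta$. Define $\mu$ and $t_0$ by
$$\mu=\bar\Phi(t_0)=\frac{2\beta_1\log L}{(1+\eta)^3pL}.$$

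Controls receive no drift. Each case draws $s\in[s_-,s_+]$ with density $1/(\ell s)$. It is *recruited* if $B_{1-s}\ge t_0\sqrt{1-s}$, which has probability $\mu$. A recruited case receives drift $(1+\eta)t_0s'/s$ at time $1-s'$, for $s'<s$. At that time,
$$\tfrac12\mathbb Eu^2\le\frac{p\mu(1+\eta)^2t_0^2}{2\ell}\int_{s'}^\infty\frac{s'^2}{s^3}\,ds=\frac{p\mu(1+\eta)^2t_0^2}{4\ell}\le\beta_1$$
for small $\beta$, since $t_0^2\sim2L$. So the drift is admissible.

Fix $\chi>0$ and choose $t$ with $\bar\Phi(t)=\chi\mu$. Then $t-t_0=O(1/t_0)$. Since $\sqrt{1-s}\ge1-s/2-s^2/2$, a recruited case finishes at or above
$$t_0+(\eta-s)t_0s/2+(B_1-B_{1-s}).$$
As $t_0^2s_-\to\infty$, it passes $t$ with probability $1-o(1)$.

Cases with $B_1\ge t$ pass as well, and we check that few of them are recruited. For such a case, the standard normals $B_1$ and $B_{1-s}/\sqrt{1-s}$ sum to at least $2t_*$, where $t_*=\min(t,t_0)$. This sum has variance at most $4-s$. By (5), the event has probability at most $\bar\Phi(t_*\sqrt{1+s/4})=o(\mu)$.

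The resulting profile is
$$x=(1+\chi+o(1))\,p\mu,\qquad y=(1-p)\chi\mu .$$
Its specificity exceeds $q$ for small $\beta$ whenever $\chi<p(1-q)/(q-p)$. Take $\chi$ close to this value and $\eta$ small. Then $1+\chi$ is close to $q(1-p)/(q-p)$, and so $x>(1-\varepsilon)\mu_{\rm alg}$. Theorem 3.2 completes the proof. ∎
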